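# Topics Plus Sequences: A Sharp Two-Level Law for In-Context Learning under Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Hu, Tang and Liu (2025) attribute in-context learning (ICL) to two kinds of generalization, one over topics and one over sequences. Their evidence is an upper bound for a model pre-trained on $K$ topics with $N$ sequences each. We show that this picture is exact at the minimax level. Let $R(K,N)$ be the minimax excess next-token loss on a new topic, for learners that see the shuffled corpus. For every family of auto-regressive topics over a finite vocabulary,
$$R(K,N)\asymp R(K,\infty)+R(KN,1).$$
The first term is the risk when the $K$ topics are revealed. The second is the risk when all $KN$ sequences are independent. The constants are universal, and no mixing, boundedness or parametric assumption is needed. The proof shows that a shuffled corpus is nearly independent, and that any model that predicts the seen topics well can be converted, without further data, into one for unseen topics. We also determine how much topic labels can help. At accuracy $\varepsilon$ they save at most a factor of order $\mathcal I/\varepsilon$ in sequences, where $\mathcal I$ is the information a sequence can carry about its topic, and this factor is attained.

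## 1 Introduction

A pre-trained language model can adapt to a new task from its prompt alone (Brown et al., 2020). To explain where this ability comes from, Gong et al. (2025) model pre-training in two levels. First $K$ topics are sampled, and then each topic generates $N$ sequences of $T$ dependent tokens. They bound the loss on prompts of length $T_p$ by a topic term of order $(KT_p)^{-1/2}$ plus a sequence term of order $(KNT)^{-1/2}$.

This explanation has two gaps. **(a) One-Sided Guarantees.** An upper bound does not show that both kinds of generalization are needed. A corpus with few topics has extra structure, and a better learner might exploit it to use far fewer sequences. **(b) Restricted Sources.** The proof needs bounded likelihood ratios and gradients, and its constants contain a mixing time. Any of these may grow with $T$. We therefore ask:

***(a) Can repeating topics reduce the number of sequences that ICL requires?***

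***(b) For arbitrary token dependence, are enough topics and enough sequences, each counted separately, sufficient for ICL?***

Up to universal constants, the answers are no and yes. Neither follows from a general principle. For example, the answer to (a) is reversed if next-token loss is replaced by total variation, or if the learner is told which sequences share a topic. The contributions are the following.

**1. A Two-Level Law.** We prove $R(K,N)\asymp R(K,\infty)+R(KN,1)$ for every topic family and all $K,N,T$ (Theorem 4.5).

**2. Near-Independence and Transfer.** We bound the divergence between a shuffled corpus and an i.i.d. sample, with no logarithmic loss (Theorem 4.1). We also give a black-box reduction from unseen topics to seen topics (Theorem 4.4).

**3. The Value of Topic Labels.** We find the largest possible saving from labels, with matching upper and lower bounds (Theorem 4.7).

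**4. Explicit Examples.** For Markov topics with $d$ parameters, the critical number of topics has order $T^{d/2}$. A second example shows that the law fails in total variation (Section 5).

## 2 Related Work

**Task Diversity in ICL.** Xie et al. (2022) view ICL as Bayesian inference over topics. Jeon et al. (2024) and Wakayama & Suzuki (2025) separate pre-training error from uncertainty about the test task. Raventós et al. (2023) observed a task-diversity threshold. Gibson et al. (2026) study it for Markov chains, and Cagnetta & Christensen (2026) derive learning curves for a random unigram topic model. The results on finite diversity concern particular families or architectures.

**Two-Level Bounds in Meta-Learning.** Upper bounds with a task term and a sample term go back to Baxter (2000), and Pentina & Lampert (2014) give a PAC-Bayesian version. To our knowledge, a two-sided decomposition of the minimax risk that holds for every family is new.

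**Estimation under Logarithmic Loss.** The case $N=1$ is density estimation over a convex class. Yang & Barron (1999) and Shrotriya & Neykov (2022) obtain rates under boundedness conditions. Compton et al. (2026) treat arbitrary finite dictionaries, with rates in terms of dictionary size. Our law carries any bound for $N=1$ over to all $N$. The topic capacity defined below is a soft-covering quantity in the spirit of Han & Verdú (1993).

**Shuffled Samples.** Han & Niles-Weed (2024) compare a random permutation of independent observations with an i.i.d. sample. We use their complex Gaussian method, and the first case in the proof of Theorem 4.1 is their argument. The second case, which allows topics with disjoint supports, adds random deletion of topics and the Brascamp–Lieb inequality.

## 3 Problem Setup

**Notations.** Let $\mathcal X=\mathcal V^T$ for a finite vocabulary $\mathcal V$, and let $\Delta$ be the set of distributions on $\mathcal X$. Lower-case letters denote mass functions. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $H^2(P,Q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The symbols $\lesssim$ and $\asymp$ hide only universal constants, unless they carry a subscript.

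### 3.1 Pre-training and ICL under Next-Token Prediction

**Pre-training Phase.** A topic $w$ is a distribution $P_w\in\Delta$, so each token may depend arbitrarily on its prefix. The topic family $\mathcal W$ is any nonempty closed subset of $\Delta$. For a distribution $G$ on $\mathcal W$, put $P_G=\mathbb E_{w\sim G}P_w$. These mixtures form a compact convex set $\mathcal P$.

Topics $w_1,\dots,w_K$ are drawn independently from an unknown $G$, and each generates $N$ independent sequences. The corpus $Z$ lists these $n=KN$ sequences in uniformly random order. A learner is a map $\hat Q:\mathcal X^n\to\Delta$, which may depend on $\mathcal W$, $K$ and $N$. Shuffling leaves the usual pooled next-token objective unchanged. Randomized learners do no better, because the loss is convex.

**ICL Phase.** A new topic $w\sim G$ generates a prompt of length $T$. The model $Q$ predicts each token from its prefix. Gong et al. include $w$ in the model's conditioning, whereas here the model must infer the topic from the prompt.

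### 3.2 Population Loss and Minimax Risk

By the chain rule, the population loss is
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(P_w(\cdot\mid x_{<t})\,\|\,Q(\cdot\mid x_{<t})\big)=\frac{\mathbb E_w\mathrm{KL}(P_w\|P_G)+\mathrm{KL}(P_G\|Q)}{T}.$$
The first term is the loss of the Bayesian in-context learner that knows $G$. Pre-training affects only the second term, so we define
$$R(K,N)=\inf_{\hat Q}\sup_G\ \mathbb E\,\mathrm{KL}\big(P_G\|\hat Q(Z)\big).$$
The excess loss per token is $R(K,N)/T$.

### 3.3 The Two Levels in Isolation

**The Sequence Level.** $R(n,1)$ is the risk from $n$ i.i.d. draws of $P_G$. We write $R(0,1)$ for the risk with no data.

**The Topic Level.** $R(K,\infty)$ is the minimax risk when the learner is given $w_1,\dots,w_K$. Such a learner can simulate the corpus, so $R(K,\infty)\le R(K,N)$.

For real $\kappa>0$, define the *topic capacity*
$$\mathcal C_\kappa=\sup_G\sum_{x:\,p_G(x)>0}\mathbb E_{w\sim G}\Big[|p_w(x)-p_G(x)|\log\Big(1+\frac{|p_w(x)-p_G(x)|}{\kappa\,p_G(x)}\Big)\Big].$$
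As $\kappa$ grows, $\mathcal C_\kappa$ is nonincreasing and $\kappa\,\mathcal C_\kappa$ is nondecreasing. Lemma A.3 shows that $\mathcal C_K\le 8R(K,\infty)$.

## 4 ICL Is Equivalent to Two Separate Generalization Problems

**Summary of Challenges.**

**(1) Dependence between sequences.** Sequences that share a topic are dependent, and exact counts impose further constraints. If topics are deterministic, for example, every sequence occurs a multiple of $N$ times. A lower bound must cover learners that exploit this.

**(2) No simulation between corpora.** In general, neither kind of corpus can be generated from the other. We instead show that the output of a successful learner is a short description of $P_G$, and that such a description can be learned from either corpus.

**(3) No triangle inequality.** A model can be perfect on seen topics and have infinite loss on unseen ones. The two errors therefore cannot simply be added.

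### 4.1 The Sequence Level: Repetition Does Not Help

**Theorem 4.1 (Near-Independence of the Corpus).** *For all $\mathcal W,G,K,N$,*
$$\mathrm{KL}\big(\mathrm{Law}(Z)\,\|\,P_G^{\otimes n}\big)\lesssim n\,\mathcal C_K.$$

**Theorem 4.2 (From Repeated Topics to Independent Sequences).** *Let $L\ge1$, and let $n'\ge0$ be an integer with $n'+1\ge KN/L$. Then*
$$R(n',1)\lesssim L^3R(K,N).$$

**Remark 4.3.** Taking $L=1$ and $n'=KN$ answers question (a). The randomness of the topics is essential in Theorem 4.1. Consider two topics with disjoint supports, each used exactly $K/2$ times. The divergence is then $\frac12\log n+O(1)$, although $n\,\mathcal C_K\lesssim N$. The proofs are in Appendices A.2 and A.3.

### 4.2 Both Levels: From Seen to Unseen Topics

For a probability vector $\alpha$, let $P^\alpha=\sum_k\alpha_kP_{w_k}$ be the corresponding mixture of the seen topics.

**Theorem 4.4 (Black-Box Transfer).** *For every $\kappa\ge1$ there is a map $\Phi_\kappa:\Delta\to\Delta$, depending only on $\mathcal W$ and $\kappa$, with the following property. Let $w_1,w_2,\ldots$ be i.i.d. from any $G$, and fix a finite probability vector $\alpha$ with $\max_k\alpha_k\le1/\kappa$. Let $\tilde Q$ be any finitely-valued random model, with arbitrary dependence on the topics. Then*
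$$\mathbb E\,\mathrm{KL}\big(P_G\|\Phi_\kappa(\tilde Q)\big)\le34\,\mathbb E\,\mathrm{KL}(P^\alpha\|\tilde Q)+610\,\mathcal C_\kappa.$$

The map sees neither the topics nor the corpus. The bound does not depend on the size of $\tilde Q$ or on how it was trained.

**Theorem 4.5 (Two-Level Law).** *For every finite vocabulary, every $T$, every topic family and all $K,N\ge1$,*
$$R(K,N)\ \asymp\ R(K,\infty)+R(KN,1)\ \asymp\ \mathcal C_K+R(KN,1).$$

**Remark 4.6 (Corpus Design).** Up to a constant factor in $\varepsilon$, accuracy $\varepsilon$ is attainable exactly when $\mathcal C_K\le\varepsilon$ and $R(n,1)\le\varepsilon$. The first condition involves only the number of topics, and the second only the number of sequences. Neither resource substitutes for the other. For a fixed budget $n$, additional topics stop improving the order of the risk once $\mathcal C_K$ falls to $R(n,1)$. The proofs are in Appendices A.4 and A.5.

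### 4.3 Topic Labels: The Largest Possible Gain

Let $R^{\rm lab}(K,N)$ be the minimax risk when the corpus is grouped by topic. Let $\mathcal I=\min_Q\max_w\mathrm{KL}(P_w\|Q)$, which is the Shannon capacity of the channel from topics to sequences.

**Theorem 4.7 (Value of Labels).**

*(i) For every family and all $K,N,N'$,*
$$R(K,N')\lesssim R^{\rm lab}(K,N)+\mathcal I\,N/N'.$$

*(ii) For every $A\ge1$ there is $c_A>0$ with the following property. For every prime $V\ge67$ and every $0<\varepsilon\le c_A$, there are a family with $\mathcal I\asymp\log V$ and integers $K,N$ such that $R^{\rm lab}(K,N)\le\varepsilon$, while*
$$R(K',N')>A\varepsilon\quad\text{whenever}\quad K'N'\le c_A\,KN\,\mathcal I/\varepsilon.$$

**Remark 4.8.** By (i), labels can always be replaced by $\mathcal I/\varepsilon$ times as many sequences from the same number of topics. By (ii), this factor cannot be reduced, even with unlimited fresh topics. Labels carry no information when $N=1$, so (ii) also shows that the law fails for $R^{\rm lab}$. The proof is in Appendix A.6.

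## 5 Examples

**Markov Topics.** Let $\mathcal W$ consist of all Markov chains on $V\ge2$ tokens with a uniform first token, and put $d=V(V-1)$. No mixing is assumed.

**Proposition 5.1.** *If $T\ge T_0(V)$ and $N\ge(1+KT^{-d/2})\log(KT)$, then*
$$R(K,N)\asymp_V\log\big(1+T^{d/2}/K\big).$$
*The lower bound holds for every $N$.*

At $K=\lceil T^{d/2}\rceil$, the excess loss per token has order $1/T$. For $V\ge3$ this is much larger than $(KT)^{-1/2}$. Hence a model that infers its topic from the prompt cannot have a topic term $O((KT)^{-1/2})$ with a constant independent of $T$.

**A Case Where the Law Fails.** Define $R^{\rm TV}$ as $R$, with total variation in place of $\mathrm{KL}$.

**Proposition 5.2.** *For every $N$ there is a family with*
$$R^{\rm TV}(N,N)\lesssim\sqrt{\log(2N)/N}\qquad\text{and}\qquad R^{\rm TV}(N^2,1)\ge1/4.$$

In this family, repeated topics reveal themselves through rare tokens. Total variation lets the learner use those tokens without having to predict them, and next-token loss does not. Both propositions are proved in Appendix A.7.

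## 6 Conclusion

For a shuffled corpus, generalization over topics and generalization over sequences are each necessary for ICL, and together they are sufficient. This holds for arbitrary token dependence, and labels can improve the sequence count by a factor of order $\mathcal I/\varepsilon$ and no more. The results are statistical. They assume a known topic family and prompts of the training length, and the constants are large. Whether gradient-trained transformers attain the law is not addressed here.

# Appendix

## A Proofs of Theorems

### A.1 Useful Lemmas

For $u\ge-1$ and $a,b\ge0$, put
$$h(u)=(1+u)\log(1+u)-u,\qquad \mathrm{kl}(a,b)=a\log\frac ab-a+b,$$
$$\eta(a,b)=(\sqrt a-\sqrt b)^2,\qquad \sigma(a,b)=a\log_+\frac ab,$$
with the usual conventions at zero. We use the joint convexity of $\mathrm{KL}$ and $H^2$ throughout. We also use $I(U_1,\dots,U_k;X)\ge\sum_iI(U_i;X)$ for independent $U_i$.

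**Lemma A.1 (Elementary Inequalities).**

1. $\frac12|u|\log(1+|u|)\le h(u)\le2u\log(1+u/2)$, and $h(u)\le u\log(1+u)$.
2. $\eta(a,b)\le\mathrm{kl}(a,b)\le(2+\log_+\frac ab)\,\eta(a,b)$.
3. $\sigma(a,eb)\le\mathrm{kl}(a,b)\le6\eta(a,b)+\sigma(a,8eb)$.
4. For $\kappa\ge1$, $\ \sigma(a,e\kappa b)\le|a-b|\log\big(1+\frac{|a-b|}{\kappa b}\big)$.

*Proof.* For (1), use $\log(1+u)\le u$, together with $\frac{2u}{2+u}\le\log(1+u)\le2\log(1+u/2)$ for $u\ge0$ and $u^2/2\le h(u)\le u^2$ for $u\le0$.

Part (2) is classical (Birgé & Massart, 1998). Take $b=1$ and $a=y^2$. The lower bound follows from $\log y\ge1-1/y$. The upper bound follows from $\log y\le(y-1)(3-y)/2$ for $y\le1$ and $\log y\le(y^2-1)/(2y)$ for $y\ge1$.

The first inequality in (3) is immediate. The second follows from (2), since $2+\log(8e)<6$ and $\eta(a,b)\le a$ when $a\ge b$.

For (4), take $b=1$ and $a\ge e\kappa$. Then $\sigma=a\log(a/\kappa)-a\le\kappa h((a-1)/\kappa)$, and (1) applies. ∎

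**Lemma A.2 (Minimax Principle).** *Let $(F_i)$ be convex lower semicontinuous functions from a compact convex subset of $\mathbb R^d$ to $(-\infty,\infty]$. If every finite convex combination of them has minimum at most $v$, then some point satisfies $F_i\le v$ for all $i$.*

*Proof.* Otherwise, at each point some affine minorant of some $F_i$ exceeds $v$. By compactness, finitely many minorants suffice. The minimax theorem for affine functions gives a convex combination of them that exceeds $v$ everywhere, a contradiction. ∎

The learners form such a set. To bound a minimax $\mathrm{KL}$ or $H^2$ risk, it therefore suffices to bound the Bayes risk under each finitely supported prior on $G$. All priors in the upper bounds below are finitely supported.

**Lemma A.3 (Topic Capacity).**

1. If $\max_k\alpha_k\le1/\kappa$, then $\mathbb E\,\mathrm{KL}(P^\alpha\|P_G)\le2\mathcal C_\kappa$.
2. $\mathcal C_K\le8R(K,\infty)$.
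3. $\mathcal C_K\le3\log(1+S/K)$, where $S=\sum_x\max_wp_w(x)$.
4. If some $M\ge4$ topics can be identified from one sequence with success probability at least $1/2$, then $\mathcal C_K\ge\frac14\log(1+\frac M{4K})$.

*Proof.* Write $u=p_w(x)/p_G(x)-1$. For fixed $x$, it has mean zero under $G$.

(1) Let $u_k$ correspond to $w_k$, and put $\bar u=\sum_k\alpha_ku_k$. By Lemma A.1(1) and independence,
$$\mathbb Eh(\bar u)\le2\sum_k\alpha_k\,\mathbb E\Big[u_k\log\frac{2+\bar u}{2+\bar u-\alpha_ku_k}\Big]\le2\,\mathbb E|u|\log(1+|u|/\kappa).$$
The last step holds because the numerator and denominator are both at least 1. Multiply by $p_G(x)$ and sum over $x$.

(2) Draw $v_1,\dots,v_{2K}$ from $G$, and let the true topic distribution $G'$ be uniform on this list. Condition on the indices of the $K$ training topics, and let $J$ be a set of $K$ unused indices. The learner's output is independent of $v_J$. For a fresh $X\sim P_{G'}$, convexity shows that the risk is at least
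$$I(v_J;X)\ge\sum_{j\in J}I(v_j;X)=K\sum_xp_G(x)\,\mathbb Eh\Big(\frac u{2K}\Big).$$
By Lemma A.1(1), the supremum over $G$ is at least $\mathcal C_{2K}/4\ge\mathcal C_K/8$.

(3) With $r=1+u$, we have $|u|\log(1+|u|/K)\le r\log(1+r/K)+1/K$. Under the joint law of topic and sequence, $\mathbb Er\le S$. Jensen's inequality gives $\mathcal C_K\le\log(1+S/K)+1/K$, and $S\ge1$.

(4) Let $G$ be uniform on the $M$ topics. Under $G\otimes P_G$, correct identification has probability $1/M$. Conditionally on that event, $u$ has mean at least $M/2-1\ge M/4$. Apply Jensen's inequality to the convex increasing function $u_+\log(1+u_+/K)$. ∎

**Lemma A.4 (Brascamp–Lieb; Ball, 1989; Barthe, 1998).** *Let $\zeta$ be a standard Gaussian vector. Let $\Pi_k$ be orthogonal projections and $c_k>0$ weights with $\sum_kc_k\Pi_k\preceq\mathrm{Id}$. For nonnegative measurable $F_k$,*
$$\mathbb E\prod_kF_k(\Pi_k\zeta)\le\prod_k\big(\mathbb EF_k(\Pi_k\zeta)^{1/c_k}\big)^{c_k}.$$

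The usual statement has $\sum_kc_k\Pi_k=\mathrm{Id}$. This form follows by adding rank-one projections with $F_k=1$.

**Lemma A.5 (Mixture Prediction; after Barron, 1987, and Yang & Barron, 1999).** *Let $G$ have a prior. Let $(Y,X_1,\dots,X_\ell)$ be finitely-valued data such that, given $G$, each $X_i$ has marginal law $P_G$. Let $Q$ be a finitely-valued random model, independent of the data given $G$, with $\mathbb E\,\mathrm{KL}(P_G\|Q)\le\rho$. Then there are an index $i$ and a predictor $\tilde Q=\tilde Q(Y,X_{<i})$ with*
$$\mathbb E\log\frac{p_G(X_i)}{\tilde q(X_i)}\le\rho+\frac{I(G;Q\mid Y)}\ell.$$

*Proof.* Let $\mu_G$ and $\nu_Y$ be the laws of $Q$ given $G$ and given $Y$. Put $M_Y=\mathbb E_{Q\sim\nu_Y}Q^{\otimes\ell}$. By Jensen's inequality,
$$-\log M_Y(X_1,\dots,X_\ell)\le\mathrm{KL}(\mu_G\|\nu_Y)-\sum_i\mathbb E_{Q\sim\mu_G}\log q(X_i).$$
Add $\sum_i\log p_G(X_i)$ and take expectations. The right side becomes at most $I(G;Q\mid Y)+\ell\rho$. Factor $M_Y$ into its $\ell$ conditionals and choose the best one. ∎

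When the data are i.i.d. given $G$, the left side in Lemma A.5 equals $\mathbb E\,\mathrm{KL}(P_G\|\tilde Q)$.

### A.2 Proof of Theorem 4.1

**Proof sketch.** For fixed topics, the second moment of the likelihood ratio is a Gaussian integral. We delete each topic with probability $e^{-N}$, which makes the one-topic integrals uniformly bounded, and combine them by Lemma A.4. Subadditivity then restores the exact number of topics.

*Proof.* Fix $G$ and $N$. Let $D_k$ be the divergence in the theorem for a corpus with $k$ topics, with $D_0=0$. Shuffling two independent corpora together gives $D_{k+l}\le D_k+D_l$. All the laws are exchangeable, so we may replace each corpus by its histogram.

**Step 1: a Gaussian identity.** Fix a pool of $M$ topics $p_1,\dots,p_M$ with average $\bar p$, and discard the points where $\bar p=0$. Define
$$b_k=p_k/\sqrt{M\bar p},\qquad c_k=|b_k|^2,\qquad\Gamma=\sum_kb_kb_k^{\top}.$$
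By Jensen's inequality, $\sum_k\langle b_k,y\rangle^2\le|y|^2$. Hence $\Gamma\preceq\mathrm{Id}$ and $c_k\le1$. Also $\Gamma\sqrt{\bar p}=\sqrt{\bar p}$.

Apply the definition of $\mathcal C_M$ to the uniform distribution on the pool. There $|p_k/\bar p-1|\le M$, and $\log(1+t)\ge t\log2$ on $[0,1]$. This gives
$$\operatorname{tr}\Gamma=1+\frac1M\sum_{k,x}\frac{(p_k(x)-\bar p(x))^2}{\bar p(x)}\le1+\tfrac32M\mathcal C_M.\tag{1}$$

Let each pool topic independently contribute a random number of sequences, with polynomial generating function $f$ and mean $a$. Let $\mu$ be the law of the histogram. Its generating function is $\prod_kf(\langle p_k,y\rangle)$. Let $\mathrm{Poi}$ be the product Poisson law with means $\Lambda=aM\bar p$.

Let $\zeta$ have independent standard complex Gaussian coordinates, and put $z_k=\sum_xb_k(x)\zeta_x/\sqrt a$. The monomials in $\zeta$ are orthogonal, and $\mathbb E|\zeta_x|^{2j}=j!$. Therefore
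$$\sum\frac{\mu^2}{\mathrm{Poi}}=e^{aM}\,\mathbb E\prod_k|f(z_k)|^2=\mathbb E\prod_k\psi(z_k),\qquad\psi(z)=|f(1+z)|^2e^{-2a\operatorname{Re}z}.\tag{2}$$
The second equality shifts $\zeta$ by $\sqrt\Lambda=\sqrt a\sum_kb_k$, which shifts each $z_k$ by 1.

We will also use the following identity. If every coordinate of a law $\nu$ on $\mathcal X^j$ has marginal $\bar P$, then
$$\mathrm{KL}(\nu\|P_G^{\otimes j})=\mathrm{KL}(\nu\|\bar P^{\otimes j})+j\,\mathrm{KL}(\bar P\|P_G).\tag{3}$$

**Step 2: the case $K\mathcal C_K\le1/3$.** Here we follow Han & Niles-Weed (2024). Take $M=K$ and $f(y)=y^N$. Let $\mathrm{Mult}$ be the histogram law of $\bar P^{\otimes n}$, and let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. By (2) and the AM–GM inequality,
$$\sum\frac{\mu^2}{\mathrm{Mult}}=\frac{n^n}{n!}\,\mathbb E\prod_k|z_k|^{2N}\le\frac{\mathbb E(\zeta^*\Gamma\zeta)^n}{n!}=\sum_{j_1+j_2+\cdots=n}\prod_i\lambda_i^{j_i}\le\prod_{i\ge2}\frac1{1-\lambda_i}.$$
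By (1), $\sum_{i\ge2}\lambda_i\le\frac32K\mathcal C_K\le\frac12$. Hence $\mathrm{KL}(\mu\|\mathrm{Mult})\le\log\sum\mu^2/\mathrm{Mult}\le3K\mathcal C_K$. Average over the topics. Convexity, (3) and Lemma A.3(1) give $D_K\le5n\,\mathcal C_K$.

**Step 3: one-topic integrals.** From now on assume $K\mathcal C_K>1/3$. Take
$$\delta=e^{-N},\qquad f(y)=\delta+(1-\delta)y^N,\qquad a=N(1-\delta).$$

We first show that $f(r)\le e^{a(r-1)}$ for $r\ge0$. The sign of $(\log f)''(r)$ is that of $N\delta/f(r)-1$, which is decreasing in $r$ and negative at $r=1$. So $\log f(r)-a(r-1)$ is convex on some interval $[0,r_0]$ with $r_0<1$, and concave afterwards. It has a double zero at 1, so it is nonpositive on $[r_0,\infty)$. At 0 it equals $a-N\le0$, so it is also nonpositive on $[0,r_0]$.

Next,
$$|f(re^{i\theta})|^2=f(r)^2-2\delta(1-\delta)r^N(1-\cos N\theta).$$
For $r\in[\frac12,2]$ we have $r^N/f(r)^2\ge2^{-N}$, and therefore
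$$|f(re^{i\theta})|^2\le f(r)^2\exp\big(-e^{-2N}(1-\cos N\theta)\big).$$

Put $\beta=1/c_k$. The density of $z_k$ is $(a\beta/\pi)e^{-a\beta|z|^2}$, so
$$\mathbb E\,\psi(z_k)^\beta=\frac{a\beta}\pi\int_{\mathbb C}\Big(|f(y)|^2e^{a(1-|y|^2)}\Big)^\beta dy.$$
At $|y|=r$, the integrand is at most $e^{-a\beta(r-1)^2}$. Outside $r\in[\frac12,2]$ we have $r\le2|r-1|$, so that region contributes at most 4. Inside, the angular factor integrates to $O(e^N/\sqrt\beta)$ and the radial factor to $O(1/\sqrt{a\beta})$. Thus $\mathbb E\psi(z_k)^\beta\lesssim\sqrt N e^N$, uniformly in $\beta$.

Apply Lemma A.4 to the projections onto the complex lines spanned by the $b_k$, viewed as real planes. By (2),
$$\mathrm{KL}(\mu\|\mathrm{Poi})\le\log\sum\frac{\mu^2}{\mathrm{Poi}}\lesssim N\sum_kc_k=N\operatorname{tr}\Gamma.\tag{4}$$

**Step 4: restoring the number of topics.** Let $B_M\sim\mathrm{Bin}(M,1-\delta)$ be the number of retained topics. The histogram determines $B_M$ through its total. By the chain rule, (4) bounds the average over $B_M$ of the divergence between the shuffled corpus and $\bar P^{\otimes NB_M}$.

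Given $B_M$, the retained set is uniform, so each sequence has marginal $\bar P$. Now draw the pool from $G$. Convexity, (1), (3) and Lemma A.3(1) give
$$\mathbb ED_{B_M}\lesssim N(1+M\mathcal C_M)\lesssim n\,\mathcal C_K\qquad(1\le M\le2K).$$

Realize $B_1,\dots,B_{2K}$ as a walk with steps 0 and 1. Since $1-\delta\ge\frac12$, with probability at least $\frac12$ the walk visits all of $1,\dots,K$. Hence $\sum_{k\le K}D_k\lesssim Kn\,\mathcal C_K$. Finally,
$$D_K\le\frac1{K+1}\sum_{k=0}^K(D_k+D_{K-k})\lesssim n\,\mathcal C_K.\qquad∎$$

### A.3 Proof of Theorem 4.2

**Proof sketch.** We run an optimal learner on mixtures of many independent topic distributions. Its success on these mixtures forces the corpus to carry little information about $G$. This yields a code for $P_G$. We use the code first to estimate $P_G$ in Hellinger distance, and then in relative entropy.

**Definition A.6.** An *$(m,\rho)$-code* is a Markov kernel from topic distributions $G$ to a finite set of models $Q$ with two properties:

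- $\mathbb E[\mathrm{KL}(P_G\|Q)\mid G]\le\rho$ for every $G$.
- $I(G;Q)\le m\big(\rho+\mathbb EH^2(P_G,U)\big)$ for every prior and every fixed $U\in\Delta$.

**Lemma A.7 (Learners Give Codes).** *There is a universal $c_0\ge1$ such that a $(c_0KN,R(K,N))$-code exists.*

*Proof.* Let $\hat Q$ be a minimax learner, which exists by compactness, and let $\rho=R(K,N)$. The code is $Q=\hat Q(Z)$. It suffices to bound $I(G;Z)$.

Fix a prior and put $s=\mathbb EH^2(P_G,U)$. Draw $G_1,G_2,\ldots$ independently from the prior. Let $Z_k$ be a corpus generated from $\bar G_k=\frac1k\sum_{i\le k}G_i$, and put $a_k=I(G_1;Z_k)$. Then
$$ka_k\le I(G_{1:k};Z_k)\le n\log|\mathcal X|,$$
so $a_k\to0$.

By symmetry among $G_1,\dots,G_k$,
$$\mathbb E\,\mathrm{KL}(P_{G_1}\|\hat Q(Z_k))=\mathbb E\,\mathrm{KL}(P_{G_1}\|P_{\bar G_k})+\mathbb E\,\mathrm{KL}(P_{\bar G_k}\|\hat Q(Z_k))\le4(2+\log k)s+\rho.\tag{5}$$
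Here we used Lemma A.1(2), the bound $p_{G_1}\le k\,p_{\bar G_k}$, and $\mathbb EH^2(P_{G_1},P_{\bar G_k})\le4s$.

Introduce $Y_1,\dots,Y_k$, independent of $Z_k$ given $G_{1:k}$, such that the pairs $(G_i,Y_i)$ are independent copies of $(G_1,Z_{2k})$. Put $\bar Q=\frac1k\sum_i\hat Q(Y_i)$. Then
$$ka_k\le I(G_{1:k};Y_{1:k})+I(G_{1:k};Z_k\mid Y_{1:k})\le ka_{2k}+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_k\mid G_{1:k})\,\|\,\bar Q^{\otimes n}\big).$$

Given $G_{1:k}$, each sequence of $Z_k$ has marginal $P_{\bar G_k}$. By Theorem 4.1, the last expectation is at most $O(n\,\mathcal C_K)+n\,\mathbb E\,\mathrm{KL}(P_{\bar G_k}\|\bar Q)$. Now use $\mathcal C_K\le8\rho$, joint convexity, and (5) with $2k$ in place of $k$. This gives
$$a_k\le a_{2k}+\frac nk\Big(O(\rho)+4(2+\log2k)\,s\Big).$$
Summing over $k=1,2,4,\ldots$ yields $a_1\lesssim n(\rho+s)$. ∎

The next lemma uses a robust test of Birgé (2013). Such tests were combined with Bayesian arguments by Baraud & Birgé (2020).

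**Lemma A.8 (Codes Give Hellinger Estimates).** *Suppose an $(m,\rho)$-code exists. Let $Y=(Y_1,\dots,Y_\ell)$ satisfy $\mathrm{KL}(\mathrm{Law}(Y\mid G)\|P_G^{\otimes\ell})\le\ell\gamma$ for every $G$, where $\ell\ge72m$. Then, under every prior,*
$$\mathbb EH^2\big(P_G,\mathbb E[P_G\mid Y]\big)\le301\rho+72\gamma.$$

*Proof.* Let $Q$ be generated from $G$ by the code. Given $Y$, let $(G',Q')$ be an independent copy of $(G,Q)$. By convexity, it suffices to bound $s=\mathbb EH^2(P_G,P_{G'})$.

Write $a=\sqrt q$ and $b=\sqrt{q'}$. Put $g=(b-a)/(2a+b)$, with $g=0$ where $a=b=0$. The function $\log(1+g)$ is bounded and changes sign when $Q$ and $Q'$ are exchanged. Hence
$$\mathbb E\sum_i\log(1+g(Y_i))=0.$$

Direct calculation gives
$$a^2g-\frac{b^2-a^2}6=-\frac{(a-b)^2(4a+b)}{6(2a+b)}\le-\frac{(a-b)^2}6.$$
Since $g\le1$ and $|2ag|\le|a-b|$, we also have
$$(p_G-a^2)g\le(\sqrt{p_G}-a)^2+|\sqrt{p_G}-a|\,|a-b|\le4(\sqrt{p_G}-a)^2+\frac{(a-b)^2}{12}.$$
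Summing over $x$ gives $\mathbb E_{P_G}g\le4H^2(P_G,Q)-H^2(Q,Q')/12$.

Apply the Donsker–Varadhan inequality conditionally on $(G,Q,Q')$, with reference law $P_G^{\otimes\ell}$. Given $G$, the model $Q$ is independent of $(Y,Q')$, so
$$0\le\ell\gamma+I(Y;Q'\mid G)+\ell\big(4\rho-\mathbb EH^2(Q,Q')/12\big).$$
By data processing, $I(Y;Q'\mid G)\le I(G';Q'\mid G)$. Apply the code property to the conditional law of $G'$ given $G$, with $U=P_G$. This bounds the information by $m(\rho+s)$. Therefore
$$s\le6\rho+3\,\mathbb EH^2(Q,Q')\le150\rho+36\gamma+\tfrac12(\rho+s).\qquad∎$$

Let $\mathcal H(\ell)$ be the minimax $H^2$ risk over $\mathcal P$ from $\ell$ i.i.d. sequences. The next proof mixes the data with a known distribution, a device also used by Yang & Barron (1999).

**Lemma A.9 (Changing the Sample Size).** *For $0\le k<\ell$, we have $\mathcal H(k)\lesssim\big(\frac\ell{k+1}\big)^2\mathcal H(\ell)$.*

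*Proof.* For $P,U,P_0\in\Delta$ and $0<t\le1$, we claim that
$$H^2(P,U)\le\frac{402}{t^2}H^2\big(tP+(1-t)P_0,\ tU+(1-t)P_0\big)+\frac{H^2(P,P_0)}{81}.\tag{6}$$
Where $p_0\le100(p+u)$, use $\frac{(a-b)^2}{2(a+b)}\le\eta(a,b)\le\frac{(a-b)^2}{a+b}$. Elsewhere, $\eta(p,u)\le p_0/100$ and $\eta(p,p_0)\ge0.81p_0$. This proves (6).

Split the $k$ samples from $P$ into blocks of sizes $k_j=\lfloor(k+1)2^{-j}\rfloor$ for $j\ge1$. These sizes sum to at most $k$. Put $t_j=(k+1)2^{-j}/(100\ell)$, and start from any $U_{J+1}\in\mathcal P$. For $j=J,\dots,1$, toss $\ell$ coins with head probability $t_j$ and proceed as follows.

- If there are more than $k_j$ heads, set $U_j=U_{j+1}$. By Markov's inequality, this has probability at most $1/100$.
- Otherwise, fill the heads with samples from block $j$ and the tails with draws from $U_{j+1}$. Apply the optimal $\ell$-sample estimator. Choose $U_j\in\mathcal P$ so that $t_jU_j+(1-t_j)U_{j+1}$ is closest to its output in $H$.

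In the second case, the input coincides with an ideal i.i.d. sample from $t_jP+(1-t_j)U_{j+1}\in\mathcal P$. Put $s_j=\mathbb EH^2(P,U_j)$. The triangle inequality and (6) give
$$s_j\le1608\,\mathcal H(\ell)/t_j^2+s_{j+1}/20.$$
Since $t_j^{-2}$ grows as $4^j$, iterating and letting $J\to\infty$ proves the lemma. ∎

*Proof of Theorem 4.2.* Let $\rho=R(K,N)$ and $m=c_0KN$, and take the code of Lemma A.7. Lemma A.8 with $\gamma=0$, together with Lemma A.2, gives $\mathcal H(\lceil72m\rceil)\lesssim\rho$.

Put $k=\lfloor n'/2\rfloor$ and $\ell=n'-k+1$. Both $k+1$ and $\ell$ are at least $KN/(2L)$. Lemma A.9 and the monotonicity of $\mathcal H$ give $\mathcal H(k)\lesssim L^2\rho$.

Fix a prior, and let $Y$ be the first $k$ sequences. Apply the code property conditionally on $Y$, with $U$ equal to the Hellinger estimate computed from $Y$. This gives $I(G;Q\mid Y)\lesssim mL^2\rho$. Lemma A.5 then gives a predictor with Bayes risk $O(L^3\rho)$ that uses at most $k+\ell-1=n'$ sequences. Lemma A.2 completes the proof. ∎

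### A.4 Proof of Theorem 4.4

**Proof sketch.** We average $\tilde Q$ with a second model chosen by a minimax argument. Where the seen topics give a sequence its fair share of mass, $\tilde Q$ suffices. Elsewhere the second model covers the deficit, up to a remainder controlled by a fourth moment.

*Proof.* **Step 1: the map.** Put $W_G(Q)=\mathbb E_{w\sim G}\sum_x\sigma(p_w(x),e\kappa q(x))$. For fixed $\tilde Q$, consider
$$F_G(Q)=W_G(Q)+H^2(Q,\tilde Q)-H^2(P_G,\tilde Q).$$
This is convex and lower semicontinuous in $Q\in\mathcal P$, and concave in $G$. By Lemma A.1(4), $F_G(P_G)\le\mathcal C_\kappa$. Lemma A.2 therefore gives a single $Q$ with
$$W_G(Q)+H^2(Q,\tilde Q)\le\mathcal C_\kappa+H^2(P_G,\tilde Q)\quad\text{for all }G.\tag{7}$$
Define $\Phi_\kappa(\tilde Q)=Q'=(Q+\tilde Q)/2$.

**Step 2: a pointwise bound.** Fix $x$ with $m=p_G(x)>0$. Write $f=p_w(x)$ and $\bar f=p^\alpha(x)$. Let $\tau>0$ be a median of the size-biased law of $f$, so that
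$$\mathbb E[f;\,f\ge\tau]\ge m/2\qquad\text{and}\qquad\mathbb E[f;\,f\le\tau]\ge m/2.$$

If $\bar f\ge m/4$, then $\sigma(m,8eq')\le\sigma(4\bar f,4e\tilde q)\le4\,\mathrm{kl}(\bar f,\tilde q)$.

If $\bar f<m/4$, we use instead
$$\sigma(m,8eq')\le m\log_+\frac\tau{e\kappa q}+m\log_+\frac{\kappa m}\tau\le2\,\mathbb E_w\sigma(f,e\kappa q)+m\log_+\frac{\kappa m}\tau,$$
where $\mathbb E_w$ is over a fresh topic with $q$ held fixed.

**Step 3: the remainder.** The last term vanishes unless $\tau<\kappa m$, so assume this. The variable $\min(f,\tau)$ has mean at least $m/2$. Its variance $v$ satisfies
$$v\le\tau m\qquad\text{and}\qquad v\le\mathbb E\min(|f-m|,\kappa m)^2.$$
Markov's inequality for the fourth central moment of $\sum_k\alpha_k\min(p_{w_k}(x),\tau)$ gives
$$\Pr(\bar f<m/4)\le\frac{256}{m^4}\Big(\frac{\tau^2v}{\kappa^3}+\frac{3v^2}{\kappa^2}\Big)\le\frac{1024\,\tau v}{\kappa^2m^3}.$$
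Since $t\log(1/t)\le1/e$,
$$m\log\frac{\kappa m}\tau\cdot\Pr(\bar f<m/4)\le\frac{1024}e\cdot\frac v{\kappa m}\le544\,\mathbb E|f-m|\log\Big(1+\frac{|f-m|}{\kappa m}\Big).$$
Summed over $x$, this is at most $544\,\mathcal C_\kappa$.

**Step 4: summation.** Put $\varepsilon=\mathbb E\,\mathrm{KL}(P^\alpha\|\tilde Q)$ and $b=H^2(P_G,\tilde Q)$. Lemma A.1(3) and Steps 2–3 give
$$\mathbb E\,\mathrm{KL}(P_G\|Q')\le\mathbb E\big[6H^2(P_G,Q')+2W_G(Q)\big]+4\varepsilon+544\,\mathcal C_\kappa.$$
By convexity and the triangle inequality, $H^2(P_G,Q')\le\frac32b+H^2(Q,\tilde Q)$. So (7) bounds the bracket by $15b+6\mathcal C_\kappa$. Finally, Lemma A.3(1) gives $\mathbb Eb\le2\varepsilon+4\mathcal C_\kappa$. The total is at most $34\varepsilon+610\,\mathcal C_\kappa$. ∎

### A.5 Proof of Theorem 4.5

Lemma A.3(2) and Theorem 4.2 give
$$\mathcal C_K+R(n,1)\lesssim R(K,\infty)+R(n,1)\lesssim R(K,N).$$
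It remains to prove $R(K,N)\lesssim\mathcal C_K+R(n,1)$.

Put $L=576c_0$, $n'=\lfloor n/L\rfloor$ and $\rho=R(n',1)$. Theorem 4.2, applied to the design $(n,1)$, gives $\rho\lesssim R(n,1)$. If $n'=0$, a learner that ignores the corpus has risk $\rho$, and we are done.

Otherwise, take a $(c_0n',\rho)$-code from Lemma A.7 and fix a prior. Put $\ell=\lfloor n/4\rfloor$, so that $\ell\ge n/8\ge72c_0n'$. Let $Y$ be the first $\ell$ sequences of the corpus, and let $X_1,\dots,X_\ell$ be the next $\ell$.

By Theorem 4.1 and data processing, Lemma A.8 applies to $Y$ with $\gamma\lesssim\mathcal C_K$. The code property, applied conditionally on $Y$, then gives $I(G;Q\mid Y)\lesssim\ell(\rho+\mathcal C_K)$. Lemma A.5 does not require independent data. It yields an index $i$ and a predictor $\tilde Q(Y,X_{<i})$ with
$$\mathbb E\log\frac{p_G(X_i)}{\tilde q(X_i)}\lesssim\rho+\mathcal C_K.$$

Let $\alpha_k$ be the fraction of the sequences from $X_i$ onward that belong to topic $k$. At least $n/2$ sequences remain, so $\alpha_k\le1/\kappa$ with $\kappa=\max(1,K/2)$. The vector $\alpha$ depends only on the shuffle. Given $G$, the topics, $\alpha$ and the earlier sequences, $X_i$ has law $P^\alpha$. Hence
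$$\mathbb E\,\mathrm{KL}(P^\alpha\|\tilde Q)=\mathbb E\,\mathrm{KL}(P^\alpha\|P_G)+\mathbb E\log\frac{p_G(X_i)}{\tilde q(X_i)}\lesssim\rho+\mathcal C_K,$$
by Lemma A.3(1) and $\mathcal C_\kappa\le2\mathcal C_K$.

Apply Theorem 4.4 conditionally on $(G,\alpha)$. The learner $\Phi_\kappa(\tilde Q)$ has Bayes risk $O(\rho+\mathcal C_K)$, and Lemma A.2 completes the proof. ∎

### A.6 Proof of Theorem 4.7

**Part (i).** Let $Q$ be the output of an optimal labelled learner, and let $Q_*$ attain $\mathcal I$. By convexity, the labelled corpus has divergence at most $KN\mathcal I$ from $Q_*^{\otimes KN}$. So $I(G;Q)\le KN\mathcal I$ under every prior. Lemmas A.5 and A.2 give
$$R(KN',1)\le R^{\rm lab}(K,N)+\mathcal IN/N'.$$
Since $R(K,\infty)\le R^{\rm lab}(K,N)$, Theorem 4.5 proves the claim.

**Part (ii).** The lower bound is a version of the slow rate of convex aggregation (Tsybakov, 2003).

Take the vocabulary $\mathbb F_V$, with $T$ to be chosen large. The topics are indexed by the $M=V^T$ affine maps $a:\mathbb F_V^{T-1}\to\mathbb F_V$. The first $T-1$ tokens $x$ are uniform. The last token $y$ is $a(x)$ with probability $1/2$, and is otherwise uniform.

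Relative to the uniform law $U$, topic $a$ has density $1+g_a/2$, where $g_a=V\mathbf 1\{y=a(x)\}-1$. The average of $g_a$ over $a$ is zero. Also $\mathbb E_Ug_a^2=V-1$, and $\mathbb E_Ug_ag_{a'}\le0$ for $a\ne a'$. It follows that $\mathcal I=\mathrm{KL}(P_a\|U)\asymp\log V$. Lemma A.3(3) gives $\mathcal C_K\le3V/K$.

*With labels.* Take $N=12T$, and decode each group by the affine map that agrees with the most sequences. The true map agrees with at most $N/3$ of them with probability at most $e^{-N/18}$. A given false map agrees with at least $N/3$ with probability at most $(3e/V)^{N/3}\le V^{-2T}$. So the decoding error tends to zero as $T\to\infty$.

Any two topics have divergence at most $\log(V+1)$. Apply Theorem 4.4 to the average of the decoded topics. This gives $R^{\rm lab}(K,N)\le\varepsilon$ for some $K\asymp V/\varepsilon$ and all large $T$.

*Without labels.* Let $k\ge V$, and let $G$ be uniform on independent uniform maps $a_1,\dots,a_k$. Then
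$$\frac{V-1}{12k}\le k\,\mathbb E_Uh\Big(\frac{g_a}{2k}\Big)\le\mathbb E\,\mathrm{KL}(P_G\|U)\le\frac{V-1}{4k}.$$
The three inequalities use, in order, $h(u)\ge u^2/3$ for $|u|\le1/2$, superadditivity of information, and $\mathrm{KL}\le\chi^2$.

Given $n$ i.i.d. sequences $X^n$, let $\pi$ be the posterior law of $a_1$. By symmetry $\pi=\mathbb E[G\mid X^n]$. The Bayes risk is $\mathbb E\,\mathrm{KL}(P_G\|U)-\mathbb E\,\mathrm{KL}(P_\pi\|U)$, and
$$\mathbb E\,\mathrm{KL}(P_\pi\|U)\le\frac{V-1}4\,\mathbb E\sum_a\pi(a)^2=\frac{V-1}4\,\mathbb E\pi(a_1).$$

By superadditivity, $I(a_1;X^n)\le nV/(4k^2)$. Moreover, $\mathbb E\log_+(M\pi(a_1))\le I(a_1;X^n)+1$. Finally, $\max_a\pi(a)$ is at most $1/k$ plus the posterior probability that two of the $a_j$ coincide. Splitting at $\pi(a_1)=M^{-1/2}$ and using Markov's inequality,
$$\mathbb E\pi(a_1)\le M^{-1/2}+\frac{k^2}M+\frac2{k\log M}\Big(\frac{nV}{4k^2}+1\Big).$$

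For $n\le k^2\log M/(6V)$ and large $T$, this is at most $1/(6k)$. Hence $R(n,1)\ge(V-1)/(24k)$. By Theorem 4.2, $R(K',N')\gtrsim V/k$ whenever $K'N'$ is in the same range.

Choose $k=\lfloor cV/(A\varepsilon)\rfloor$ with a small universal $c$. Then $k\ge V$ if $c_A$ is small, and the risk exceeds $A\varepsilon$. The upper end of the range is $\asymp_A VT\log V/\varepsilon^2\asymp KN\mathcal I/\varepsilon$. ∎

### A.7 Proofs for the Examples

**Proof of Proposition 5.1.** Applying the estimator of Krichevsky & Trofimov (1981) to each row of the transition matrix gives a distribution $q$ with $p_w\lesssim_VT^{d/2}q$ for all $w$. Thus $S\lesssim_VT^{d/2}$.

For the converse, take a grid of matrices with entries at least $1/(2V)$ and spacing $c_V/\sqrt T$. It has $\asymp_VT^{d/2}$ points. For large $T$, every token is visited at least $T/(4V)$ times with high probability. Each transition count minus its compensator is a martingale of variance at most $T$. For large $c_V$, Chebyshev's inequality shows that the empirical transition frequencies identify the grid point with probability at least $1/2$. By Lemma A.3,
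$$\mathcal C_K\asymp_V\log(1+T^{d/2}/K),$$
which proves the lower bound.

For the upper bound, round each transition probability up to a multiple of $1/(VKT)$ and renormalize the rows. The divergence from a topic to its rounded version is at most $1/K$, and there are $\exp(O_V(\log KT))$ rounded topics.

Draw $K$ topics from $G$, round them, average them, and apply $\Phi_K$. By Theorem 4.4, the resulting model $Q$ has risk $O(\mathcal C_K+1/K)$. Also $I(G;Q)\lesssim_VK\log(KT)$. Lemma A.5 gives
$$R(KN,1)\lesssim_V\mathcal C_K+\frac1K+\frac{\log(KT)}N\lesssim_V\mathcal C_K,$$
where the last step uses the assumption on $N$. Apply Theorem 4.5. ∎

**Proof of Proposition 5.2.** Put $D=2N^2$ and $a=N^{-1/2}$. A topic is a pair $(s,b)$ of vectors in $\mathbb F_2^D$, and it emits two independent tokens. The first is $(i,s_i)$ with $i$ uniform in $\{1,\dots,D\}$. The second is blank with probability $1-a$, and is otherwise a tag equal to $b$ or $b+s$ with equal probability.

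For the lower bound, draw $s$ uniformly, and let $G$ fix this $s$ and choose $b$ uniformly. With one sequence per topic, the tags are independent of $s$ and of the first tokens. At least $D/2$ coordinates of $s$ remain unseen, and each contributes at least $1/(2D)$ to the expected total variation. So the risk is at least $1/4$.

Now let $K=N$. With probability at least $1-2Ne^{-\sqrt N/2}$, both tags of every topic appear. Each seen $s$ is then a sum of two observed tags. So the first-token law of the seen mixture lies in a list of at most $(2N)^{2N}$ candidates computed from the tags.

Given the topics, the first tokens are independent of each other and of the tags. By Hoeffding's inequality, the minimum-distance estimator of Yatracos (1985) over this list has expected error $O(\sqrt{\log(2N)/N})$. The first-token law of the seen mixture is within $N^{-1/2}$ of that of $P_G$ in expectation. Predicting a blank second token adds at most $a$. ∎
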